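\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bf Optimal Rates for Panel Regressions with Low-Rank Regressors and an Unknown Number of Weak Factors, under Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how accurately the coefficients of low-rank regressors, such as treatment indicators, can be learned in a panel with interactive fixed effects. We assume overlap: the loading and factor spaces keep a fixed angle from the column and row spaces of the regressors. A fixed number $k$ of factors have arbitrary strength, and a fixed number of others exceed a large multiple of the noise level. For i.i.d.\ normal errors, with the variance and a bound on the angle known, we find the minimax rate of estimation and the optimal diameter of uniformly valid confidence sets. The results cover every fixed regressor rank and all $N,T$ above a constant. For a rank-one regressor and $N\asymp T\asymp n$, the minimax rate is $n^{-(k+1)/(2k+1)}$, and it is attained without knowing the number of factors. Confidence sets that allow for even one surplus factor need diameter $n^{-(2k+3)/(4k+4)}$. A convex set that is valid for any number of factors attains this diameter. Both rates improve polynomially on the known $n^{-1/2}$ bound for nuclear norm estimators. The rates extend to independent heteroskedastic errors with bounded fourth moments, given bounded leverages, a bound on the number of factors, and $\max(N,T)=O(\min(N,T)^2)$.

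\medskip\noindent
{\sc Keywords: Interactive Fixed Effects, Low-Rank Regressors, Weak Factors, Minimax Rates, Information Percolation}
\end{abstract}

\section{Introduction}

This paper studies the panel regression
\begin{equation}\label{model}
Y=\beta_0\cdot X+\Gamma_0+E,\qquad \beta\cdot X:=\beta_1X_1+\dots+\beta_KX_K ,
\end{equation}
in which all matrices are $N\times T$. The outcome $Y$ and the regressors are observed. The interactive fixed effects $\Gamma_0=\lambda_0f_0'$ have unknown rank $R_0$, and $E$ collects the errors. We treat $X$ and $\Gamma_0$ as non-random. Units and periods play symmetric roles, so we take $N\ge T$.

Our subject is regressors of bounded rank. The leading example is a policy that applies to a group of units from some date onward, as in \cite{GM16}. Such a regressor has the same form as a factor, so its coefficient is not identified when $R_0$ is unknown. \cite{MW26} resolve this with a separation condition between the regressors and the factor spaces. Their Theorem~1 shows that nuclear norm estimators then have error $O_P(\min(N,T)^{-1/2})$, whatever the strength of the factors. Their improvement to $(NT)^{-1/2}$ requires strong factors, whose number is known or consistently estimated.

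This leaves a wide gap for the case that motivates the separation condition, where neither the number nor the strength of the factors is known. We close the gap under an overlap condition. For a single rank-one regressor, overlap and their separation condition are equivalent up to constants.

Our first contribution is the minimax rate. Suppose that $k$ factors have arbitrary strength and the others exceed a large multiple of the noise level. For i.i.d.\ normal errors, a rank-one regressor and $k\geq1$, the rate is
\begin{equation}\label{headline}
(NT)^{-1/4}\,\max\left\{(NT)^{-1/(8k+4)},\ T^{-1/(4k)}\right\}.
\end{equation}
When $N\asymp T\asymp n$ this equals $n^{-2/3},n^{-3/5},n^{-4/7},\dots$ for $k=1,2,3,\dots$. Each weak factor thus changes the exponent. The parametric rate is lost as soon as one weak factor is allowed. The rate $n^{-1/2}$ can be improved for every fixed $k$, and yet no exponent better than $1/2$ holds for all $k$. For sufficiently large fixed $T$, the rate is $N^{-1/4}$. We also obtain the rate for several regressors of any fixed rank.

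Our second contribution is an estimator that attains these rates without knowing the number or the strength of the factors. It does use the overlap constant and the error scale. The estimator builds instruments by repeatedly multiplying the regressor directions by the outcome matrix. It then minimizes the numerical rank of the residuals projected on those instruments.

Our third contribution is the exact order of the cost, for inference, of not knowing $R_0$. Take a rank-one regressor and $N\asymp T\asymp n$, and suppose that all factors are strong. A confidence set that must remain valid if there is one more factor has diameter at least of order $n^{-3/4}$, instead of $n^{-1}$. This order is attained by a convex set that is valid for any number of factors.

The least squares theory of \cite{Bai09} and \cite{MW15,MW17} rests on strong factors. \cite{Zhu19} obtains the rate $(NT)^{-1/2}$ with weak factors when the regressor contains i.i.d.\ noise. He also shows that confidence intervals for one entry of a factor model cannot adapt to the number of factors, which is the closest precedent for our third contribution. \cite{AWZ22} give bias-aware inference under weak factors, but for a regressor of bounded rank their bias bound is at least of order $\min(N,T)^{-1/2}$. \cite{FLP21} debias the nuclear norm estimator for general treatment patterns, and \cite{CF26} exploit heterogeneity shared by outcomes and regressors. Their main results require factors above the noise level. \cite{SDID21} allow weak factors in block designs, with a distribution theory for treated blocks that are small relative to the panel. To our knowledge, none of this literature gives \eqref{headline} as an upper or a lower bound.

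Several of our tools come from elsewhere. The instrument recursion is a sample-split block version of the iteration of \cite{GK65}. The lower bound uses the information percolation inequality of \cite{AB20}; see also \cite{PW20}. Exponents that depend on the number of latent components are familiar from finite mixtures \citep{HK18}.

Section~\ref{sec:mot} states the assumptions and explains the rates informally. Section~\ref{sec:con} constructs the procedures, Section~\ref{sec:rates} gives the results, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendix.

\section{Assumptions and Motivation}\label{sec:mot}

We write $s_1(A)\ge s_2(A)\ge\dots$ for singular values, padded with zeros. The spectral, Frobenius and Euclidean norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|$. For a matrix or subspace $A$, the projector on its span is $\P_A$, and $\M_A=\mathbf I-\P_A$.

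\subsection{Matrix Separation and Overlap}

Let $V$ and $W$ be orthonormal bases of the column spaces of $[X_1,\dots,X_K]$ and $[X_1',\dots,X_K']$. Define
\[
q:=\min_{\delta\ne0}\ \rank(\delta\cdot X).
\]

\begin{assumption}[\bf Low-Rank Regressors]\label{ass:X}
$V$ and $W$ have at most $p$ columns, $q\ge1$, and for a constant $c_X>0$ and all unit vectors $\delta\in\R^K$,
\[
c_X\sqrt{NT}\le s_q(\delta\cdot X)\le s_1(\delta\cdot X)\le c_X^{-1}\sqrt{NT}.
\]
\end{assumption}

A block treatment that covers fixed shares of units and periods has $q=1$. For a staggered treatment indicator, $q$ is the number of adoption waves, provided that cohort sizes are proportional to $N$ and the spells between and after adoption dates are proportional to $T$.

Fix $\kappa\in(0,1)$. A matrix $\Gamma=\lambda f'$, with $\lambda$ and $f$ of full column rank, satisfies \emph{overlap} if
\begin{equation}\label{overlap}
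\|\P_V\P_\lambda\|_\infty\le\kappa,\qquad \|\P_W\P_f\|_\infty\le\kappa .
\end{equation}
For a block treatment, this says that no combination of the loadings is nearly the treatment group dummy, and no combination of the factors is nearly the post-treatment dummy. It is a scale-free form of the condition on low-rank regressors in \cite{MW17}, and it does not restrict factor strength.

Consider $K=1$ and $X_1=\sqrt{NT}\,vw'$ with unit vectors $v,w$. Condition (i) in Theorem~1 of \cite{MW26} then reads
\begin{equation}\label{MWcond}
\|\M_\lambda v\|\,\|\M_fw\|-\|\P_\lambda v\|\,\|\P_fw\|\ge c_0 .
\end{equation}
For $c_0\in(0,1)$, this implies \eqref{overlap} with $\kappa^2=1-c_0^2$, and it is implied by \eqref{overlap} with $\kappa^2=(1-c_0)/2$. For general regressors the two conditions differ, and we work with \eqref{overlap}.

Given a constant $L$, our parameter spaces are
\[
\cG(r,k):=\left\{\Gamma:\ \text{\eqref{overlap} holds},\quad \rank(\Gamma)\le r+k,\quad s_r(\Gamma)\ge L\sqrt N\right\}.
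\]
The last restriction is void if $r=0$. So $r$ factors exceed a multiple of the noise level $\sqrt N$, and up to $k$ others are unrestricted. We call the latter weak, although they may have any size.

\begin{assumption}[\bf Errors]\label{ass:E}
For a known $\sigma>0$, one of the following holds.
\begin{itemize}
\item[(G)] The $E_{it}$ are i.i.d.\ ${\cal N}(0,\sigma^2)$.
\item[(H)] The $E_{it}$ are independent, with mean zero and $\E E_{it}^4\le3\sigma^4$. For a constant $\ell$, we have $N\le\ell T^2$, and the diagonal entries (leverages) of $\P_{[V,\lambda_0]}$ and $\P_{[W,f_0]}$ are at most $\ell/N$ and $\ell/T$, respectively.
\end{itemize}
\end{assumption}

Under (H) the variances are unknown and may differ across all cells. \cite{MW26} require only $\|E\|_\infty=O_P(\sqrt N)$. Their rate cannot be improved under that condition alone, because it still holds after $T^{-1/2}X_1$ is added to $E$.

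\subsection{Regressor Directions as Instruments}

The following heuristic is not used in the proofs. Let $N=T=n$ and $X_1=n\,vw'$. Suppose that there are $k$ factors with singular values of order $\theta\ll\sqrt n$. Principal components cannot find them, but they can bias the coefficient by $\theta/n$.

They do so only if the loadings are correlated with $v$ and the factors with $w$. In that case $\M_vYw$, which does not depend on $\beta_0$, has correlation of order $\theta/\sqrt n$ with the loading space. The confounding itself therefore supplies an instrument. Multiplying again by $Y'$ and $Y$ gives further instruments, and each step loses another factor $\theta/\sqrt n$.

To remove $k$ factors we need $k$ instruments on each side. The last pair picks up a signal of size $\theta(\theta/\sqrt n)^{2k}$, which exceeds the noise when $\theta\gtrsim n^{k/(2k+1)}$. Weaker factors cause a bias of at most $n^{-(k+1)/(2k+1)}$. A proof must handle factors of very different strengths and instruments that are nearly collinear. It must also show that the rest of the data does not help.

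\section{Construction of the Estimator and Confidence Sets}\label{sec:con}

Choose an integer $\bar R\ge0$, which sets the number of steps, and a threshold $\tau$. Let $D=\bar R+2$ and $\mu^2=(1-\kappa)/(2D)$. The \emph{mirror image} of a definition or statement is its version for the transposed panel. It interchanges $V$ with $W$, $N$ with $T$, and the spaces $\cL_s$ with $\cR_s$ defined below.

\paragraph{Step 1: Independent panels.} We form panels $Y_{[s,l]}$, for $s,l\in\{-1,0,\dots,\bar R\}$, with independent errors.

Under (H), assign each unit and each period independently and uniformly to one of $D$ groups. Let $Y_{[s,l]}$ and $X_{[s,l]}$ be the blocks for unit group $s$ and period group $l$. Let $V_s$ and $W_l$ contain the corresponding rows of $V$ and $W$.

Under (G), we use Gaussian randomization \citep[see, e.g.,][]{RY23}. Draw $D^2$ independent matrices $\Xi_{sl}$ with i.i.d.\ ${\cal N}(0,D^2\sigma^2)$ entries, and let $\bar\Xi$ be their average. Put $Y_{[s,l]}=Y+\Xi_{sl}-\bar\Xi$, $X_{[s,l]}=X$, $V_s=V$ and $W_l=W$. The errors of these panels are jointly normal and uncorrelated, with variance $D^2\sigma^2$.

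We abbreviate the index $[s,s]$ to $[s]$.

\paragraph{Step 2: Instruments.} For $s\ge0$, let $\widehat\Lambda_s$ be the span of $V_s$ and the leading $\bar R$ left singular vectors of $\M_{V_s}Y_{[s,s-1]}$. Vectors with singular value zero are omitted. Set $\cL_0=\widehat\Lambda_0$, and let $\cR_0$ be its mirror image. For $s=1,\dots,\bar R$, set
\[
\cL_s=\spn(V_s)+Y_{[s,s-1]}\,\cR_{s-1},\qquad
\cR_s=\spn(W_s)+Y_{[s-1,s]}'\,\cL_{s-1}.
\]
These spaces have dimension at most $\bar R+(s+1)p$.

\paragraph{Step 3: Overlap restrictions.} Define
\[
Z_s(\beta)=Y_{[s]}-\beta\cdot X_{[s]},\qquad Q_s=Y_{[s]}'\M_{V_s}Y_{[s]}-\widehat\Omega_s .
\]
Under (G), $\widehat\Omega_s=ND^2\sigma^2\,\mathbf I$. Under (H), $\widehat\Omega_s$ is the diagonal part of $Y_{[s]}'\M_{\widehat\Lambda_s}Y_{[s]}$. Let $\cC_\infty$ be the set of $\beta$ for which
\begin{equation}\label{checkO}
\|\P_{V_s}Z_s(\beta)z\|^2\le4\mu^{-2}\,z'Q_sz+\tau\sqrt N\,\|z\|^2\qquad\text{for all }z\in\cR_s,
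\end{equation}
and its mirror image, hold for $s=0,\dots,\bar R$.

\paragraph{Step 4: Rank restrictions.} For finite $R\ge0$, let $\cC_R$ be the set of $\beta\in\cC_\infty$ with
\begin{equation}\label{checkR}
s_{R+1}\left(\P_{\cL_s}Z_s(\beta)\P_{\cR_s}\right)\le\tau,\qquad s=0,\dots,\bar R .
\end{equation}
The estimator $\widehat\beta$ is any measurable selection from the first non-empty set among $\cC_0\subset\dots\subset\cC_{\bar R}$. If all are empty, put $\widehat\beta=0$.

\medskip
The right side of \eqref{checkO} does not involve $\beta$, so $\cC_\infty$ is convex. The sets $\cC_R$ need not be convex. However, once bases for the instruments are computed, all restrictions involve matrices whose size does not grow with $N$ or $T$.

\section{Optimal Convergence Rates}\label{sec:rates}

For $j=0,1,2,\dots$ define
\[
h_{2j}=\max\left\{(NT)^{-1/(8j+4)},\,T^{-1/(4j)}\right\},\qquad
h_{2j+1}=\max\left\{N^{-1/(4j+4)},\,T^{-1/(4j)}\right\},
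\]
where the second entry is omitted if $j=0$. Our rates are
\[
\rho_m:=(NT)^{-1/4}h_m .
\]
If $N\asymp T\asymp n$, then $\rho_m\asymp n^{-1/2-1/(2m+2)}$. For $k\le k'\le\infty$, let
\[
m(k,k'):=\min\left\{\left\lfloor\frac{k+k'}{q}\right\rfloor,\ 2\left\lfloor\frac kq\right\rfloor+1\right\}.
\]
Here $k$ bounds the number of weak factors that are present, and $k'$ is the number that a confidence set must allow for. Note that $m(k,k)=\lfloor2k/q\rfloor$.

Constants may depend on $p,c_X,\kappa,\sigma,\ell$ and on the quantities fixed in each theorem. They never depend on $N$, $T$, $\beta_0$ or $\Gamma_0$.

\subsection{Upper Bounds}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:X} and~\ref{ass:E} hold, and fix $\bar R$ and $\alpha\in(0,1)$. There are constants $\tau,L,C,T_0$, with $T_0=1$ under (G), such that the following statements hold for $N\ge T\ge T_0$.
\begin{itemize}
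\item[(i)] If $\Gamma_0\in\cG(0,R)$ and $R\le\bar R$, then $\Pr(\beta_0\in\cC_R)\ge1-\alpha$. Under (G) this is also true for $R>\bar R$, including $R=\infty$.
\item[(ii)] If $\Gamma_0\in\cG(r,k)$ and $r+k\le\bar R$, then with probability at least $1-\alpha$,
\[
\|\widehat\beta-\beta_0\|\le C\rho_{\lfloor2k/q\rfloor}
\qquad\text{and}\qquad
\sup_{\beta\in\cC_R}\|\beta-\beta_0\|\le C\rho_{m(k,R-r)}
\]
for all $R$ with $r+k\le R\le\infty$.
\end{itemize}
\end{theorem}

The procedures do not use $r$, $k$ or $L$. The theorem needs neither an upper bound on $\|\Gamma_0\|_\infty$ nor gaps between singular values. With $j=\lfloor m/2\rfloor$ we have $\rho_m\le T^{-1/2}N^{-1/(4j+4)}$. So even an arbitrary point of the convex set $\cC_\infty$ improves on $\min(N,T)^{-1/2}$ by a power of $N$.

\begin{remark}
Under (G), the bound $\bar R$ can be removed by the method of \cite{Lep91}. For every $\bar R\ge0$, construct $\cC_{\bar R}$ with $\bar R$ steps and with $\alpha2^{-\bar R-2}$ in place of $\alpha$. Let ${\cal D}_R$ be the intersection of these sets over $\bar R\ge R$, and select a point from the first non-empty ${\cal D}_R$. If $\Gamma_0\in\cG(r,k)$, then with probability at least $1-\alpha$ the set ${\cal D}_{r+k}$ contains $\beta_0$ and lies within $C\rho_{\lfloor2k/q\rfloor}$ of it. The selected point then belongs to ${\cal D}_{r+k}$. Here $C$ and $L$ depend on $r+k$.
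\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{ass:X} and~\ref{ass:E}(G) hold, and fix $r,k\ge0$ and $\eta>0$. There are constants $c>0$ and $T_0$ such that the following statements hold for $N\ge T\ge T_0$, for every $L>0$, and for all procedures, including randomized ones.
\begin{itemize}
\item[(i)] Every estimator $\widetilde\beta$ satisfies
\[
\sup_{\beta_0,\ \Gamma_0\in\cG(r,k)}\Pr\left(\|\widetilde\beta-\beta_0\|\ge c\rho_{\lfloor2k/q\rfloor}\right)\ge\tfrac12-\eta .
\]
\item[(ii)] Let $r+k\le R\le\infty$. If $\cC$ covers $\beta_0$ with probability at least $1-\alpha$ for all $\beta_0$ and all $\Gamma_0\in\cG(r,R-r)$, then
\[
\sup_{\beta_0,\ \Gamma_0\in\cG(r,k)}\Pr\left({\rm diam}(\cC)\ge c\rho_{m(k,R-r)}\right)\ge1-2\alpha-\eta .
\]
\end{itemize}
\end{theorem}

The two theorems match up to constants, with no logarithmic gap. The matrices used in the proof add only $O(1/N)$ and $O(1/T)$ to the leverages of $V$ and $W$. So, for designs with leverages of these orders, the lower bounds also apply under (H) once $\ell$ is large enough.

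The comparison of \eqref{overlap} and \eqref{MWcond} gives the following immediate consequence.

\begin{corollary}
Let $K=1$ and $X_1=\sqrt{NT}\,vw'$, let (G) hold, and fix $c_0\in(0,1)$ and $k\ge1$. For $N\ge T\ge T_0$, the minimax rate in probability over all $\Gamma_0$ of rank at most $k$ that satisfy \eqref{MWcond} is given by \eqref{headline}.
\end{corollary}

For $q=1$ and $N\asymp T\asymp n$, the optimal orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
Number of weak factors & $0$ & $1$ & $2$ & $k$\\ \hline
Estimation error; diameter if $R=r+k$ & $n^{-1}$ & $n^{-2/3}$ & $n^{-3/5}$ & $n^{-(k+1)/(2k+1)}$\\
Diameter if $r+k<R\le\infty$ & $n^{-3/4}$ & $n^{-5/8}$ & $n^{-7/12}$ & $n^{-(2k+3)/(4k+4)}$\\ \hline
\end{tabular}
\end{center}
Allowing for one surplus factor thus costs as much, in order, as allowing for arbitrarily many. The cost depends on the design and on the shape of the panel. If $k=0$ and $T\to\infty$, the parametric diameter is attainable exactly when $R-r<q$, so each additional adoption wave accommodates one surplus factor. If $j=\lfloor k/q\rfloor\ge1$ and $N\ge T^{1+1/j}$, then $\rho_{2j}=\rho_{2j+1}$, and surplus factors do not affect the rate.

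\section{Conclusions}\label{sec:conc}

Under overlap and our error assumptions, the attainable accuracy for low-rank regressors is determined by the panel dimensions and by the number of weak factors relative to the regressor rank. Estimators can adapt to the number of factors. Confidence sets in general cannot, and we have found the order of the loss.

Our results concern rates. We have not optimized the threshold $\tau$ or examined numerical performance. Serially correlated errors and treated shares that shrink with the sample are not covered.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}

Positive constants $c,C$ may change from line to line.

\subsection{Proofs for Section~\ref{sec:upper}}

Let $\Gamma_0=U\Theta F'$ be a singular value decomposition, with $\Theta$ positive diagonal of size $R_0$. Define $U_s$ and $F_l$ from $U$ and $F$ in the same way as $V_s$ and $W_l$. All four matrices have spectral norm at most one, and
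\[
Y_{[s,l]}=V_s\left[V'(\beta_0\cdot X)W\right]W_l'+\Gamma_{[s,l]}+E_{[s,l]},\qquad\Gamma_{[s,l]}=U_s\Theta F_l' .
\]
Mirror images interchange $U$ with $F$. They leave $n_+:=\max(N,T)$ unchanged.

\begin{lemma}\label{lem:event}
Let \eqref{overlap} and Assumption~\ref{ass:E} hold, and let $R_0\le\bar R$. There are constants $B\ge1$ and $T_0$, with $T_0=1$ under (G), such that for $T\ge T_0$ the following statements and their mirror images hold jointly, for all admissible $s$, with probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] $\|V_sa+U_sx\|^2\ge\mu^2(\|a\|^2+\|x\|^2)$ for all $a,x$.
\item[(b)] $\|E_{[s,s-1]}\|_\infty\le B\sqrt{n_+}$.
\item[(c)] For $s\geq1$ and $z\in\cR_{s-1}$, $\|\P_{[V_s,U_s]}E_{[s,s-1]}z\|\le B\|z\|$ and $\|E_{[s,s-1]}z\|\le B\sqrt N\|z\|$.
\item[(d)] $\|\P_{\cL_s}E_{[s]}\P_{\cR_s}\|_\infty\le B$.
\item[(e)] For $z\in\cR_s$,
$\big|z'Q_sz-\|\M_{V_s}\Gamma_{[s]}z\|^2\big|\le\frac12\|\M_{V_s}\Gamma_{[s]}z\|^2+B\sqrt N\|z\|^2$.
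\end{itemize}
Under (G), the same holds for (a), (d) and (e) without any bound on $R_0$.
\end{lemma}

\begin{proof}[\bf Proof]
The number of statements is bounded. It therefore suffices to show that the probability of each can be made arbitrarily close to one by enlarging $B$ and $T_0$.

\emph{Part (a).} Let $J=[V,U]$ and $J_s=[V_s,U_s]$. By \eqref{overlap}, the eigenvalues of $J'J$ lie in $[1-\kappa,2]$. This proves (a) under (G). Under (H), each row of $J$ has squared norm at most $2\ell/N$. The random assignment then gives $\E\|J_s'J_s-J'J/D\|_2^2\le4\ell^2/N$. So (a) and its mirror image fail with probability at most $C/T$. From now on we condition on an assignment for which they hold. Note that (a) implies $\|\M_{V_s}U_sx\|\ge\mu\|x\|$.

\emph{Part (b).} For a matrix $A$ with independent centered entries, \cite{Lat05} shows that
\[
\E\|A\|_\infty\le C\Big[\max_i\big(\textstyle\sum_t\E A_{it}^2\big)^{1/2}+\max_t\big(\sum_i\E A_{it}^2\big)^{1/2}+\big(\sum_{i,t}\E A_{it}^4\big)^{1/4}\Big].
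\]
Here this is $O(\sqrt{n_+})$, and Markov's inequality applies.

\emph{Parts (c) and (d).} If the projectors $\P_1,\P_2$ are independent of $E_{[s,l]}$, then conditionally on them,
\begin{equation}\label{proj}
\E\|\P_1E_{[s,l]}\P_2\|_2^2\le C\rank(\P_1)\rank(\P_2).
\end{equation}
The spaces $\cL_s$ and $\cR_s$ have bounded dimension. They depend only on off-diagonal panels with both indices at most $s$. Hence \eqref{proj} gives (c) and (d).

\emph{Part (e).} Condition on all off-diagonal panels. Let $\Omega_s=\E E_{[s]}'E_{[s]}$, which is diagonal. Dropping the index $s$, we have
\[
z'Qz-\|\M_V\Gamma z\|^2=2(\M_V\Gamma z)'Ez-\|\P_VEz\|^2+z'(E'E-\Omega)z+z'(\Omega-\widehat\Omega)z .
\]
The space ${\cal K}=\M_V\Gamma\cR$ has bounded dimension, whatever $R_0$ is. The first term is at most $\frac12\|\M_V\Gamma z\|^2+2\|\P_{\cal K}Ez\|^2$ in absolute value. So \eqref{proj} handles the first two terms.

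For unit vectors $z_1,z_2$, the variable $z_1'(E'E-\Omega)z_2$ is a sum of at most $N$ independent centered terms with bounded variance. Applying this to an orthonormal basis of $\cR$ handles the third term. The fourth term vanishes under (G).

Under (H), write $\widehat\M=\M_{\widehat\Lambda_s}$. Since $R_0\le\bar R$,
\[
\|\widehat\M Y_{[s,s-1]}\|_\infty=s_{\bar R+1}(\M_{V_s}Y_{[s,s-1]})\le\|E_{[s,s-1]}\|_\infty .
\]
Thus $\|\widehat\M U_s\Theta F_{s-1}'\|_\infty\le2\|E_{[s,s-1]}\|_\infty$. On the event in (b), it follows that $\|\widehat\M U_s\Theta\|_\infty\le C\sqrt{n_+}$.

Let $\Gamma_t$ and $E_t$ be the columns of $\Gamma_{[s]}$ and $E_{[s]}$. The leverage bound and $N\le\ell T^2$ give $\|\widehat\M\Gamma_t\|^2\le Cn_+/T\le C\sqrt N$. In the mirror image, the corresponding bound is $Cn_+/N\le C\sqrt T$. Now
\[
\widehat\Omega_{tt}-\Omega_{tt}=(\|E_t\|^2-\Omega_{tt})-\|\P_{\widehat\Lambda_s}E_t\|^2+2(\widehat\M\Gamma_t)'E_t+\|\widehat\M\Gamma_t\|^2 ,
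\]
and the conditional mean of its absolute value is at most $C\sqrt N$. Finally,
\[
\|\P_\cR(\widehat\Omega-\Omega)\P_\cR\|_\infty\le\sum_t(\P_\cR)_{tt}\,|\widehat\Omega_{tt}-\Omega_{tt}| .
\]
The weights sum to $\dim\cR$, so Markov's inequality completes the proof.
\end{proof}

We set $\tau=4\mu^{-2}B+2B^2$. Everything that follows in this subsection is deterministic, on the event of Lemma~\ref{lem:event}.

Let $\Gamma_0\in\cG(r,k)$ with $r+k\le\min(R,\bar R)$. Put $j=\lfloor k/q\rfloor$ and $m=m(k,R-r)$. Then
\begin{equation}\label{parity}
m=2j\ \text{ if }\ k+R-r<(2j+1)q,\qquad m=2j+1\ \text{ otherwise.}
\end{equation}
Write $h=h_m\le1$ and $\theta=(NT)^{1/4}h=\sqrt{NT}\rho_m$. The quality of the instruments is tracked by $\pi_0^L=\pi_0^R=1$ and
\[
\pi_s^L=\min\{1,\ \theta\pi_{s-1}^R/\sqrt N\},\qquad \pi_s^R=\min\{1,\ \theta\pi_{s-1}^L/\sqrt T\}.
\]
Let $x_s^L=\theta\pi_s^L/T^{1/4}$ and $x_s^R=\theta\pi_s^R/N^{1/4}$. Mirror images interchange the superscripts $L$ and $R$.

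\begin{lemma}\label{lem:arith}
We have $\min(x_s^L,x_s^R)\ge1$ for $s<j$. If $m$ is odd, then $\max(x_j^L,x_j^R)\ge1$. If $m$ is even, then $\theta\pi_j^L\pi_j^R\ge1$.
\end{lemma}

\begin{proof}[\bf Proof]
We have $x_0^R=hT^{1/4}\le x_0^L=hN^{1/4}$. The recursion becomes $x_s^L=\min\{x_0^L,hx_{s-1}^R\}$ and $x_s^R=\min\{x_0^R,hx_{s-1}^L\}$. By induction, for $s\ge1$ the smaller and the larger of $x_s^L,x_s^R$ are
\[
h^{s+1}T^{1/4}\qquad\text{and}\qquad\min\{h^sT^{1/4},\ h^{s+1}N^{1/4}\}.
\]
For $j\ge1$ this gives
\[
\theta\pi_j^L\pi_j^R=x_j^Lx_j^R/h=\min\{h^{2j}T^{1/2},\ h^{2j+1}(NT)^{1/4}\},
\]
and all claims follow from the definition of $h_m$. For $j=0$, we have $\theta=1$ if $m=0$, and $x_0^L=1$ if $m=1$.
\end{proof}

Fix $\beta\in\cC_\infty$ and let $\Delta=V'[(\beta_0-\beta)\cdot X]W$, so that
\[
Z_s(\beta)=V_s\Delta W_s'+U_s\Theta F_s'+E_{[s]} .
\]
Let $\cal A$ be the span of the leading $q$ left singular vectors of $\Delta$. Its mirror image is the span of the corresponding right singular vectors. For $y\in\cL_s$, write
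\[
a=V_s'y,\qquad\xi=U_s'y,\qquad\nu=\max\{\|\xi\|,\ \pi_s^L\|y\|\}.
\]
The next lemma is the core of the argument. If a value $\beta$ far from $\beta_0$ passes the overlap restrictions, then every step produces $q$ more informative instruments.

\begin{lemma}\label{lem:grow}
There are constants $c$ and $M_0$ with the following property. Suppose that $M\ge M_0$, $L\ge\mu^{-2}(M+2B)$ and $s_q(\Delta)\ge M\theta$. Then for $s=0,\dots,j$ there is a subspace $\cS_s^L\subset\cL_s$, of dimension $r+(s+1)q$, on which $a\in\cal A$ and
\begin{equation}\label{P}
\xi'\Theta\xi+M\theta\|a\|^2\ge cM\theta\,\nu^2 .
\end{equation}
If $x_s^L\ge1$, then on $\cS_s^L$ we also have
\begin{equation}\label{Gd}
\|\Theta\xi\|\ge cM\theta\,\nu .
\end{equation}
The mirror images hold for subspaces $\cS_s^R\subset\cR_s$.
\end{lemma}

\begin{proof}[\bf Proof]
We use induction on $s$ for both sides together, and give the argument for $\cS_s^L$. No constant below depends on $M$ or $L$. There are at most $\bar R+1$ stages, so one choice of $c$ and $M_0$ serves for all of them.

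\emph{Step 1: The input space.} For a vector $z$, write
\[
\zeta=F_{s-1}'z,\qquad g=\|\Theta\zeta\|,\qquad e=U_s'\M_{V_s}E_{[s,s-1]}z .
\]
We find a space $\cal Z$ of dimension $r+sq$ such that $\M_{V_s}Y_{[s,s-1]}{\cal Z}\subset\cL_s$ and, for all non-zero $z\in\cal Z$,
\begin{equation}\label{input}
g>0,\qquad M\theta\|\zeta\|+M\|e\|+\pi_s^L\|E_{[s,s-1]}z\|\le Cg .
\end{equation}

For $s=0$, let $\cal Z$ be spanned by the leading $r$ right singular vectors of $\M_{V_0}Y_{[0,-1]}$. If $r=0$ there is nothing to check. Otherwise, by (a) and (b), the $r$th singular value of this matrix is at least $(\mu^2L-B)\sqrt{n_+}$. Hence
\[
g\ge\|\M_{V_0}U_0\Theta\zeta\|\ge(\mu^2L-2B)\sqrt{n_+}\|z\|\ge M\sqrt{n_+}\|z\|.
\]
Together with (b) and $\theta\le\sqrt{n_+}$, this gives \eqref{input}.

For $s\ge1$, let ${\cal Z}=\cS_{s-1}^R$. Lemma~\ref{lem:arith} gives $x_{s-1}^R\ge1$. So the mirror image of \eqref{Gd} yields
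\[
g\ge cM\theta\max\{\|\zeta\|,\ \pi_{s-1}^R\|z\|\}.
\]
Now \eqref{input} follows from (c), because $\theta\pi_{s-1}^R\ge1$ and $\pi_s^L\sqrt N\le\theta\pi_{s-1}^R$.

\emph{Step 2: Proof of \eqref{P}.} Let $\cS_s^L$ consist of the vectors
\[
y=V_s(V_s'V_s)^{-1}a+\M_{V_s}Y_{[s,s-1]}z,\qquad a\in{\cal A},\ z\in{\cal Z}.
\]
Then $V_s'y=a$, and the first summand has norm at most $\|a\|/\mu$. Moreover,
\[
\xi=U_s'V_s(V_s'V_s)^{-1}a+(U_s'\M_{V_s}U_s)\,\Theta\zeta+e ,
\]
where $U_s'\M_{V_s}U_s$ has eigenvalues in $[\mu^2,1]$. These two displays and \eqref{input} give $\nu\le C(g+\|a\|)$.

For large $M$ we have $\|e\|\le\mu^2g/2$, and therefore
\[
\zeta'\Theta\xi\ge g\left(\mu^2g/2-\|a\|/\mu\right).
\]
On the other hand, the Cauchy--Schwarz inequality and \eqref{input} give
\[
(\zeta'\Theta\xi)^2\le(\zeta'\Theta\zeta)(\xi'\Theta\xi)\le\|\zeta\|\,g\;\xi'\Theta\xi\le\frac{Cg^2}{M\theta}\,\xi'\Theta\xi .
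\]
Combining the last two displays, we obtain
\[
(g+\|a\|)^2\le C\left(\|a\|^2+\frac{\xi'\Theta\xi}{M\theta}\right).
\]
This proves \eqref{P}. It also shows that $y=0$ forces $a=0$ and $g=0$, hence $z=0$. So $\dim\cS_s^L=q+\dim\cal Z$.

\emph{Step 3: Proof of \eqref{Gd}.} The mirror images of \eqref{checkO} and (e) give
\[
\|\P_{W_s}Z_s(\beta)'y\|\le C\left(\|\Theta\xi\|+T^{1/4}\|y\|\right).
\]
The vector on the left equals $W_s\Delta'a+\P_{W_s}F_s\Theta\xi+\P_{W_s}E_{[s]}'y$. Using (a), (d), $a\in\cal A$ and $x_s^L\ge1$, we find
\[
M\theta\|a\|\le\|\Delta'a\|\le C\left(\|\Theta\xi\|+T^{1/4}\|y\|\right)\le C\left(\|\Theta\xi\|+\theta\nu\right).
\]
By \eqref{P}, either $\|a\|^2\ge c\nu^2/2$ or $\xi'\Theta\xi\ge cM\theta\nu^2/2$. In the first case, the last display gives \eqref{Gd} for large $M$. In the second case, \eqref{Gd} follows from $\xi'\Theta\xi\le\nu\|\Theta\xi\|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:upper}]
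\emph{Part (i).} By (a), $\|\Gamma_{[s]}z\|\le\mu^{-1}\|\M_{V_s}\Gamma_{[s]}z\|$. For $z\in\cR_s$, (d) and (e) then give
\[
\|\P_{V_s}Z_s(\beta_0)z\|^2\le2\mu^{-2}\|\M_{V_s}\Gamma_{[s]}z\|^2+2B^2\|z\|^2\le4\mu^{-2}z'Q_sz+\tau\sqrt N\|z\|^2 .
\]
The mirror image holds as well, so $\beta_0\in\cC_\infty$. If $R_0\le R<\infty$, then (d) and Weyl's inequality give \eqref{checkR}. Only (a), (d) and (e) were used, so no bound on $R_0$ is needed under (G).

\emph{Part (ii).} Take a large constant $M\geq M_0$ and set $L=\mu^{-2}(M+2B)$. Suppose that some $\beta\in\cC_R$ has $s_q(\Delta)\ge M\theta$. We derive a contradiction.

Let $m$ be odd. By Lemma~\ref{lem:arith}, either \eqref{Gd} or its mirror image holds at $s=j$. This gives an injective linear map into $\R^{R_0}$ from a space of dimension $r+(j+1)q>r+k\ge R_0$, which is impossible.

Let $m$ be even. Let $(d_l,a_l,b_l)$, $l\le q$, be the leading singular values and vectors of $\Delta$. Define maps from $\cS_j^L$ and $\cS_j^R$ into $\R^{q+R_0}$ by
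\[
\Phi y=\left((d_l^{1/2}a_l'V_j'y)_{l\le q},\ \Theta^{1/2}U_j'y\right),\qquad
\Psi z=\left((d_l^{1/2}b_l'W_j'z)_{l\le q},\ \Theta^{1/2}F_j'z\right).
\]
With $G=V_j\Delta W_j'+U_j\Theta F_j'$, we have $y'Gz=(\Phi y)'(\Psi z)$ on these spaces. By \eqref{P} and its mirror image,
\[
\|\Phi y\|\ge\sqrt{cM\theta}\,\pi_j^L\|y\|,\qquad\|\Psi z\|\ge\sqrt{cM\theta}\,\pi_j^R\|z\| .
\]
Both ranges thus have dimension $r+(j+1)q$. By \eqref{parity} and $R_0\le r+k$, their intersection has dimension at least
\[
2r+2(j+1)q-(q+R_0)\ge R+1 .
\]
Choose $R+1$ orthonormal vectors in the intersection, and collect their preimages in matrices $O_L$ and $O_R$. Then $O_L'GO_R=\mathbf I_{R+1}$, and Lemma~\ref{lem:arith} gives
\[
s_{R+1}(\P_{\cL_j}G\P_{\cR_j})\ge\frac1{\|O_L\|_\infty\|O_R\|_\infty}\ge cM\theta\pi_j^L\pi_j^R\ge cM .
\]
By \eqref{checkR} and (d), the left side is at most $\tau+B$. This is a contradiction for large $M$.

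Hence $s_q(\Delta)<M\theta$ for all $\beta\in\cC_R$. Assumption~\ref{ass:X} then gives $\|\beta-\beta_0\|\le M\rho_m/c_X$. On the same event $\beta_0\in\cC_{r+k}$, so $\widehat\beta\in\cC_{r+k}$. The bound for $\widehat\beta$ is the case $R=r+k$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

By rescaling, we may take $\sigma=1$. Consider a finite simple graph whose vertices carry independent uniform signs $\chi_x$. On each edge $e=\{x,y\}$ we observe
\[
Z_e=\vartheta_e\chi_x\chi_y+{\cal N}(0,1),
\]
with known $\vartheta_e$ and independent noise. Let $Z$ collect these observations.

We use the following result of \citet[Proposition~3.2 and Theorem~3.6 in the arXiv version]{AB20}. Open each edge $e=\{x,y\}$ independently with probability $\E[\E(\chi_x\chi_y\mid Z_e)^2]$. Then, for any two vertices $x$ and $y$, the quantity $\E[\E(\chi_x\chi_y\mid Z)^2]$ is at most the probability that an open path joins them.

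\begin{lemma}\label{lem:KL}
Let $P$ be the law of $Z$. Let $P^\circ$ be its law when $\vartheta_e$ is replaced by zero on a set $\cal E$ of edges. Then
\[
{\rm KL}(P\|P^\circ)\le\frac12\sum_{e=\{x,y\}\in\cal E}\vartheta_e^2\ \sum_{\wp:\,x\to y}\ \prod_{e'\in\wp}\min\{1,2\vartheta_{e'}^2\},
\]
where $\wp$ runs over the self-avoiding paths from $x$ to $y$ in the full graph.
\end{lemma}

\begin{proof}[\bf Proof]
The observations outside $\cal E$ have the same law under $P$ and $P^\circ$. Condition on them, and let $S=(\vartheta_e\chi_x\chi_y)_{e\in\cal E}$. Under $P$, the remaining observations have density $\phi(z)=\E\exp(S'z-\|S\|^2/2)$ relative to the standard normal law, where the expectation is over the conditional law of $S$. The gradient of $\log\phi$ is $\E(S\mid Z)$.

The Gaussian logarithmic Sobolev inequality \citep{Gross75} states that $\int\phi\log\phi\le\frac12\int\|\nabla\log\phi\|^2\phi$, with integrals under the standard normal law. Hence ${\rm KL}(P\|P^\circ)\le\frac12\E\|\E(S\mid Z)\|^2$.

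An edge is open with probability $\E\tanh^2(\vartheta_eZ_e)$. This is at most $\min\{1,\vartheta_e^2(1+\vartheta_e^2)\}\le\min\{1,2\vartheta_e^2\}$. The percolation inequality and a union bound over paths finish the proof.
\end{proof}

\begin{lemma}\label{lem:priors}
Let $k\le k'\le\infty$, $m=m(k,k')$ and $\eta>0$. There are constants $\varepsilon>0$ and $T_0$ such that the following holds for $N\geq T\ge T_0$. There are $\beta^0,\beta^1$ with $\|\beta^1-\beta^0\|=2\varepsilon\rho_m$, and priors on $\cG(r,k)$ and $\cG(r,k')$, respectively, for which the two resulting laws of $Y$ are within $\eta$ in total variation.
\end{lemma}

\begin{proof}[\bf Proof]
Let $j=\lfloor k/q\rfloor$, $h=h_m$ and $\theta=\sqrt{NT}\rho_m$. Choose a unit vector $\delta$ with $\rank(\delta\cdot X)=q$, and take a singular value decomposition $\delta\cdot X=\sum_{l\le q}d_lv_lw_l'$. Set $\beta^1=-\beta^0=\varepsilon\rho_m\delta$.

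\emph{Step 1: Layers.} Any $p+1$ units support a unit vector orthogonal to $V$. So there are $\lfloor N/(p+1)\rfloor$ such vectors with disjoint supports, which we call row vertices. From them we form $r+q(j+1)$ disjoint layers of equal size $N_1\ge cN$. In the same way we form layers of $T_1\ge cT$ column vertices orthogonal to $W$. This is possible for $T\ge T_0$.

Pair $r$ row layers with $r$ column layers. Each pair contributes $L\sqrt N\,uf'$ to $\Gamma$ under both priors, where $u$ and $f$ are the normalized sums of the two layers.

Allot $j+1$ of the remaining layers on each side to each $l\le q$. We now fix $l$ and mostly suppress it. Put $\gamma=\kappa/\sqrt{j+1}$, $u_0=\gamma v_l$ and $f_0=\gamma w_l$. For $i=1,\dots,j+1$, let
\[
u_i=N_1^{-1/2}\sum_{x\in\text{row layer }i}\chi_x\,x,\qquad f_i=T_1^{-1/2}\sum_{y\in\text{column layer }i}\chi_y\,y,
\]
with independent uniform signs. Let $t_l=\varepsilon\rho_md_l/\gamma^2\le C\varepsilon\theta$. The $l$th term of $\beta^1\cdot X$ is then $t_lu_0f_0'$.

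\emph{Step 2: The weak factors.} For $\epsilon=\pm1$, let $\epsilon_i=(-1)^{i-1}\epsilon$ and $H=\sum_{i=1}^j(u_{i-1}f_i'+u_if_{i-1}')$. Define
\begin{align*}
G^\epsilon&:=\sum_{i=1}^j\epsilon_i(u_{i-1}+\epsilon_iu_i)(f_{i-1}+\epsilon_if_i)'=\epsilon\,u_0f_0'+H-\epsilon(-1)^ju_jf_j',\\
G^*&:=G^--2(-1)^j(u_j+u_{j+1})(f_j+f_{j+1})'.
\end{align*}
The second expression for $G^\epsilon$ follows by telescoping. The ranks of $G^\pm$ and $G^*$ are at most $j$ and $j+1$. Moreover,
\begin{align}
G^\epsilon-\epsilon\,u_0f_0'&=H-\epsilon(-1)^j\,u_jf_j',\label{even}\\
G^*+u_0f_0'&=(G^+-u_0f_0')-2(-1)^j\left(u_jf_{j+1}'+u_{j+1}f_j'+u_{j+1}f_{j+1}'\right).\label{odd}
\end{align}

For each $l$ we add $t_l$ times one of these matrices to $\Gamma$. We list the choices as pairs, for the first and the second prior. If $m=2j$, use $(G^+,G^-)$ for every $l$. Both priors then have at most $jq\le k$ weak factors. If $m=2j+1$, use $(-G^*,-G^+)$ for $k-jq$ values of $l$, and $(G^+,G^*)$ for the others. The numbers of weak factors are then at most $k$ and $(2j+1)q-k\le k'$.

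To check overlap, note that a vector in the column space of $G^\pm$ or $G^*$ has the form $\sum_{i=1}^{j+1}c_i(u_{i-1}\pm u_i)$. Its component in the span of $V$ is $\gamma c_1v_l$. Its coordinates on $u_1,\dots,u_{j+1}$ are $c_{i+1}\pm c_i$, where $c_{j+2}=0$. By the triangle inequality,
\[
\gamma|c_1|\le\gamma\sum_i|c_{i+1}\pm c_i|\le\kappa\Big(\sum_i(c_{i+1}\pm c_i)^2\Big)^{1/2}.
\]
The same holds for row spaces. The $r+q$ pieces of $\Gamma$ use mutually orthogonal sets of vectors on both sides. So \eqref{overlap} holds, and the priors are supported on $\cG(r,k)$ and $\cG(r,k')$.

\emph{Step 3: Reduction to a graph.} If $m=0$, the two laws are normal, with means at Frobenius distance at most $C\varepsilon$, and we are done. Let $m\ge1$.

Express $Y$ in orthonormal bases that contain the $v_l$, the $w_l$ and all vertices. The noise remains i.i.d.\ normal. For each $l$, merge $v_l$ and $w_l$ into one root vertex with sign $+1$. The entries with random means are then edge observations as in Lemma~\ref{lem:KL}. Multiplying all signs by one independent uniform sign changes no edge product, so the sign of the root may also be taken uniform. The $q$ graphs are independent, and all other entries have the same law under both hypotheses.

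If $m$ is even, let $\cal E$ be the edges of $u_jf_j'$. By \eqref{even}, removing the signal on $\cal E$ reduces both hypotheses to the same law. If $m$ is odd, let $\cal E$ be the edges of the last term in \eqref{odd}. Removing the signal on $\cal E$ then turns one hypothesis into the other. By Pinsker's inequality and the triangle inequality, it suffices to make the bound in Lemma~\ref{lem:KL} small for each $l$.

\emph{Step 4: Counting cycles.} Let $\varepsilon_1=C\varepsilon^2$ for a large constant $C$, and take $\varepsilon$ so small that $\varepsilon_1\le1/2$. Put
\[
b=\varepsilon_1\theta^2/(NT),\qquad\omega=b\sqrt{NT}=\varepsilon_1h^2\le1/2 .
\]
Give weight $b$ to an edge between a row and a column vertex. Give weight $bT$ to an edge from the root to a row vertex, and weight $\min(1,bN)$ to an edge from the root to a column vertex. Each weight is at least $\min\{1,2\vartheta_e^2\}$.

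For $e\in\cal E$, the weight is also at least $\vartheta_e^2$. Indeed, such an edge meets the root only if $m=1$, and in that case $bN=\varepsilon_1T^{-1/2}\le1$. So each term in Lemma~\ref{lem:KL} is at most the product of the weights around the cycle formed by $e$ and $\wp$. We count $\wp=\{e\}$ as a cycle of length two.

Cycles that avoid the root contribute at most $\sum_{i\ge1}(NT)^ib^{2i}\le2\omega^2$.

A cycle of length $d$ through the root has $d-1$ other vertices, which alternate between rows and columns. If $d=2i+1$, the total weight of these cycles is at most
\[
(NT)^i\,b^{2i-1}\cdot bT\cdot\min(1,bN)=\min\left\{T\omega^{2i},\ \sqrt{NT}\,\omega^{2i+1}\right\}=:A_{2i+1}.
\]
If $d=2i+2$ and both neighbors of the root are column vertices, it is at most
\[
N^iT^{i+1}\,b^{2i}\min(1,bN)^2=\min\left\{T\omega^{2i},\ N\omega^{2i+2}\right\}=:A_{2i+2}.
\]
If both neighbors are row vertices, it is at most $T\omega^{2i+2}\le A_{2i+2}$.

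Assign layer index zero to the root. Every edge changes the layer index by at most one. If $m=2j$, both ends of an edge in $\cal E$ have index $j$. If $m=2j+1$, one end has index $j+1$ and the other has index at least $j$. So every cycle through the root and an edge of $\cal E$ has length $d\ge m+1$. Each cycle arises from at most $d$ choices of $e$. Since $A_{d+2}=\omega^2A_d$, we obtain
\[
{\rm KL}(P\|P^\circ)\le2\omega^2+2\sum_{d\ge m+1}d\,A_d\le2\omega^2+C(A_{m+1}+A_{m+2}).
\]

For $d\ge2$, the definitions show that $A_d\le\varepsilon_1$ whenever $h\le h_{d-1}$. It remains to check that $h_m$ is non-decreasing in $m$. The inequality $h_{2i+1}\le h_{2i+2}$ follows from $N\ge T$. For $i\ge1$, the number $(NT)^{-1/(8i+4)}$ is a weighted geometric mean of $N^{-1/(4i+4)}$ and $T^{-1/(4i)}$, so $h_{2i}\le h_{2i+1}$. Also $h_0\le h_1$.

Thus ${\rm KL}(P\|P^\circ)\le C\varepsilon^2$, and a small $\varepsilon$ proves the lemma.
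\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:lower}]
For (i), apply Lemma~\ref{lem:priors} with $k'=k$. The open balls of radius $\varepsilon\rho_m$ around $\beta^0$ and $\beta^1$ are disjoint. So the probabilities that $\widetilde\beta$ misses the correct ball, under the two priors, sum to at least $1-\eta$.

For (ii), take $k'=R-r$. Both priors are supported on $\cG(r,R-r)$. Under the first, $\cC$ contains $\beta^0$ with probability at least $1-\alpha$, and it contains $\beta^1$ with probability at least $1-\alpha-\eta$. It therefore has diameter at least $2\varepsilon\rho_m$ with probability at least $1-2\alpha-\eta$.

In both parts, the supremum over $\cG(r,k)$ is at least the prior average. Independent randomization does not increase total variation.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe and Boix-Adser\`a(2020)]{AB20}
Abbe, E., and E. Boix-Adser\`a (2020): ``An information-percolation bound for spin synchronization on general graphs,'' \emph{Annals of Applied Probability}, 30, 1066--1090. arXiv:1806.03227.

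\bibitem[Arkhangelsky et~al.(2021)]{SDID21}
Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens, and S. Wager (2021): ``Synthetic difference-in-differences,'' \emph{American Economic Review}, 111, 4088--4118.

\bibitem[Armstrong et~al.(2022)]{AWZ22}
Armstrong, T., M. Weidner, and A. Zeleneev (2022): ``Robust estimation and inference in panels with interactive fixed effects,'' arXiv:2210.06639.

\bibitem[Bai(2009)]{Bai09}
Bai, J. (2009): ``Panel data models with interactive fixed effects,'' \emph{Econometrica}, 77, 1229--1279.

\bibitem[Chen and Freeman(2026)]{CF26}
Chen, K., and H. Freeman (2026): ``Linear regression with common unobserved heterogeneity,'' arXiv:2610.25589.

\bibitem[Farias et~al.(2021)]{FLP21}
Farias, V., A. Li, and T. Peng (2021): ``Learning treatment effects in panels with general intervention patterns,'' arXiv:2106.02780.

\bibitem[Gobillon and Magnac(2016)]{GM16}
Gobillon, L., and T. Magnac (2016): ``Regional policy evaluation: Interactive fixed effects and synthetic controls,'' \emph{Review of Economics and Statistics}, 98, 535--551.

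\bibitem[Golub and Kahan(1965)]{GK65}
Golub, G., and W. Kahan (1965): ``Calculating the singular values and pseudo-inverse of a matrix,'' \emph{SIAM Journal on Numerical Analysis}, 2, 205--224.

\bibitem[Gross(1975)]{Gross75}
Gross, L. (1975): ``Logarithmic Sobolev inequalities,'' \emph{American Journal of Mathematics}, 97, 1061--1083.

\bibitem[Heinrich and Kahn(2018)]{HK18}
Heinrich, P., and J. Kahn (2018): ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' \emph{Annals of Statistics}, 46, 2844--2870.

\bibitem[Lata{\l}a(2005)]{Lat05}
Lata{\l}a, R. (2005): ``Some estimates of norms of random matrices,'' \emph{Proceedings of the American Mathematical Society}, 133, 1273--1282.

\bibitem[Lepski(1991)]{Lep91}
Lepski, O. (1991): ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory of Probability and Its Applications}, 35, 454--466.

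\bibitem[Moon and Weidner(2015)]{MW15}
Moon, H.~R., and M. Weidner (2015): ``Linear regression for panel with unknown number of factors as interactive fixed effects,'' \emph{Econometrica}, 83, 1543--1579.

\bibitem[Moon and Weidner(2017)]{MW17}
Moon, H.~R., and M. Weidner (2017): ``Dynamic linear panel regression models with interactive fixed effects,'' \emph{Econometric Theory}, 33, 158--195.

\bibitem[Moon and Weidner(2026)]{MW26}
Moon, H.~R., and M. Weidner (2026): ``Nuclear norm regularized estimation of panel regression models,'' arXiv:1810.10987, first version 2018.

\bibitem[Polyanskiy and Wu(2020)]{PW20}
Polyanskiy, Y., and Y. Wu (2020): ``Application of the information-percolation method to reconstruction problems on graphs,'' \emph{Mathematical Statistics and Learning}, 2, 1--24.

\bibitem[Rasines and Young(2023)]{RY23}
Rasines, D.~G., and G.~A. Young (2023): ``Splitting strategies for post-selection inference,'' \emph{Biometrika}, 110, 597--614.

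\bibitem[Zhu(2019)]{Zhu19}
Zhu, Y. (2019): ``How well can we learn large factor models without assuming strong factors?'' arXiv:1910.10382.

\end{thebibliography}

\end{document}
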